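\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pt}{\mathcal P_2(\R^d)}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\par\noindent}

\title{Sharp Comparison of the Sinkhorn Divergence and the\\ Wasserstein Distance at Fixed Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

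\begin{abstract}
We determine how large each of the Sinkhorn divergence $S_\eps$ and the Wasserstein distance $W_2$ can be, given the other, over all pairs of laws in $\Pt$. We prove that
$W_2^2\le C\bigl(S_\eps+\eps d^2/(d+\log_+(\eps/S_\eps))\bigr)$
and that this is optimal up to a universal factor, in every dimension and at every value of $S_\eps$. On the line, the largest possible $W_2^2$ is asymptotic to $\pi^2\eps/(2\log(\eps/S_\eps))$ as $S_\eps\to0$. We also find the optimal bound in the other direction, where the ratio $S_\eps/W_2^2$ turns out to be unbounded. Finally, we show that $|2S_\eps-W_2^2|\le\frac{\eps d}2\log(1+W_2^2/(\eps d))+4\eps d$, which is sharp up to the last term. None of the bounds depends on moments, supports or densities.
\end{abstract}

\section{Introduction}

The Sinkhorn divergence $S_\eps$ is used at a fixed regularization $\eps>0$ as a computable substitute for $\frac12W_2^2$, notably as a training loss for generative models~\cite{gpc,han}. It is therefore useful to know what a value of one quantity implies about the other.

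In a study of the Sinkhorn gradient flow, Feng~\cite[Theorem~6.4]{feng} found an implication that needs no information about the two laws. For all $\mu,\nu\in\Pt$ and $\theta>1$,
\begin{equation}\label{eq:feng}
2S_\eps(\mu,\nu)\ge(1-1/\theta)\,W_2^2(\mu,\nu)-\eps d\log(2\theta).
\end{equation}
This inequality is one-sided, and it never certifies a squared distance below order $\eps d$, however small the divergence is. Yet $S_\eps$ vanishes only when $\mu=\nu$. Compactness does not close this gap, because the laws may be spread over arbitrarily large regions.

We ask for the best comparisons of this assumption-free kind. Does $S_\eps\to0$ force $W_2\to0$ uniformly over $\Pt$? How small must the divergence be before it sees below the scale $\eps d$? What holds in the other direction?

We answer these questions up to universal constants. In particular,
\[
\sup\bigl\{W_2^2(\mu,\nu):S_\eps(\mu,\nu)\le\eps s\bigr\}
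\asymp\eps\Bigl(s+\frac{d^2}{d+\log_+(1/s)}\Bigr).
\]
Thus an error of order $\eps d$ is unavoidable until the divergence is exponentially small in the dimension, and after that the error decays logarithmically. The reason is that a divergence of size $\eps s$ controls the frequencies of $\mu-\nu$ up to $\sqrt{2\log(1/s)/\eps}$, and no further. We prove this with the exact threshold, which gives the exact asymptotic constant in dimension one.

\subsection{Related work}

Inequality~\eqref{eq:feng} is the closest earlier result. For $W_2^2>\eps d$, optimizing $\theta$ gives $W_2^2-2S_\eps\le\eps d\log(2eW_2^2/(\eps d))$. We halve the coefficient of the logarithm, show that the new coefficient is optimal, and make the bound two-sided. Our additive constant is larger, so \eqref{eq:feng} remains numerically better for moderate $W_2^2/(\eps d)$. We use two ideas from~\cite{feng}: self-couplings obtained by resampling from a noisy observation, and the Fourier monotonicity behind its Proposition~5.2.

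For fixed marginals and $\eps\to0$, Genevay et al.~\cite{gcbcp} bound the bias of the entropic cost on bounded domains. Carlier, Pegon and Tamanini~\cite{cpt} and Eckstein and Nutz~\cite{en-quant} obtain the rate $\frac d2\eps\log(1/\eps)+O(\eps)$, with a remainder depending on the marginals. In our additive bound the marginals enter only through their distance. Chizat et al.~\cite{chizat} obtain a smaller bias under Fisher information bounds. We borrow from Malamut and Sylvestre~\cite{ms} the combination of Minty's coordinates with the Gaussian maximum entropy principle.

At fixed $\eps$ on a compact space, Feydy et al.~\cite{feydy} prove that $S_\eps$ metrizes weak convergence. They bound it below by a kernel norm of reweighted measures, and this bound is developed further in~\cite{sejourne,lls}. Displacement smoothness~\cite{ccl} bounds $S_\eps$ by a domain-dependent multiple of $W_2^2$. We show that no such multiple works on the whole space.

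Logarithmic rates are familiar from Gaussian deconvolution in Wasserstein distance~\cite{dm}. Here the Gaussian kernel acts on nonlinear reweightings of the laws, and no moment bound is available. We pass from $W_2$ to test functions through a form of Rio's inequality, which Bo\l botowski and Bouchitt\'e~\cite{bb} proved in all dimensions. Our lattice examples use discrete Gaussians and Poisson summation in the manner of Banaszczyk~\cite{ban}.

\section{Notation}

The set $\Pt$ consists of the laws on $\R^d$ with finite second moment, and $W_2^2(\mu,\nu)$ is the minimum of $\E|X-Y|^2$ over couplings of $\mu$ and $\nu$. The letters $c,C$ denote positive universal constants that may change from line to line. Subscripts indicate any dependence, and no constant depends on $d$. We write $A\asymp B$ for $cB\le A\le CB$, and $\log_+=\max\{\log,0\}$.

Mutual information is denoted by $I$. For a random vector $A$ in $\R^n$, we let $h(A)$ be its differential entropy \emph{minus} $\frac n2\log(2\pi e)$, and likewise for conditional entropy. The maximum entropy principle~\cite{ct} then reads
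\begin{equation}\label{eq:maxent}
h(A\mid B)\le\frac n2\log\Bigl(\frac1n\E|A-f(B)|^2\Bigr)\qquad\text{for every measurable }f.
\end{equation}
The letters $N,N',N''$ denote standard Gaussian vectors, independent of each other and of the variables to which they are added. We put
\[
J(A):=I(A;A+N)=h(A+N).
\]

The Fourier transform is $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. The \emph{spectrum} of a tempered function is the support of its Fourier transform. A function with spectrum in the closed ball $B_\Omega$ extends to an entire function on $\mathbb C^d$. If it is bounded on $\R^d$, then Bernstein's inequalities (\cite{boas}, applied along lines) give
\begin{equation}\label{eq:bernstein}
|f(u+iv)|\le e^{\Omega|v|}\norm f_\infty,\qquad \norm{\nabla f}_\infty\le\Omega\norm f_\infty .
\end{equation}
We use the second inequality only for real $f$.

\section{Problem setup and main result}

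We use the normalization of~\cite{feng}. With the infimum taken over couplings of $\mu,\nu\in\Pt$,
\begin{align*}
\OT_\eps(\mu,\nu)&=\inf\bigl\{\tfrac12\E|X-Y|^2+\eps I(X;Y)\bigr\},\\
S_\eps(\mu,\nu)&=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu).
\end{align*}
For $s,w>0$, define the two moduli
\[
\mathsf W_d(s)=\sup\Bigl\{\frac{W_2^2(\mu,\nu)}\eps:S_\eps(\mu,\nu)\le\eps s\Bigr\},\qquad
\mathsf S_d(w)=\sup\Bigl\{\frac{S_\eps(\mu,\nu)}\eps:W_2^2(\mu,\nu)\le\eps w\Bigr\},
\]
where $\mu,\nu$ range over $\Pt$. Dilation by $\eps^{-1/2}$ shows that neither depends on $\eps$.

\begin{theorem}[Sharp comparison]\label{thm:main}
Let $d\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] For all $\mu,\nu\in\Pt$,
\begin{equation}\label{eq:additive}
\bigl|2S_\eps(\mu,\nu)-W_2^2(\mu,\nu)\bigr|\le\frac{\eps d}2\log\Bigl(1+\frac{W_2^2(\mu,\nu)}{\eps d}\Bigr)+4\eps d.
\end{equation}
For every prescribed value of $W_2$, there is a pair for which the left side is at least the first term on the right.
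\item[(b)] For all $s>0$,
\begin{equation}\label{eq:inverse}
\mathsf W_d(s)\asymp s+\frac{d^2}{d+\log_+(1/s)}.
\end{equation}
In dimension one,
\begin{equation}\label{eq:line}
\lim_{s\to0}\mathsf W_1(s)\log(1/s)=\frac{\pi^2}2.
\end{equation}
\item[(c)] For all $w>0$,
\begin{equation}\label{eq:direct}
\mathsf S_d(w)\asymp w+\min\{dw,\sqrt{dw}\}+w\log_+(1/w).
\end{equation}
\end{enumerate}
\end{theorem}

In particular, for fixed $d$ and $\eps$ and arbitrary sequences in $\Pt$, we have $S_\eps(\mu_n,\nu_n)\to0$ if and only if $W_2(\mu_n,\nu_n)\to0$. Combining the two moduli also gives a stability bound for the gradient flow that is uniform in time and in the target.

\begin{corollary}[Uniform stability of the target]\label{cor:flow}
Let $q_0,p$ be compactly supported laws on $\R^d$, and let $(q_t)$ be the Wasserstein gradient flow of $S_\eps(\cdot,p)$ from~\cite[Theorem~4.2]{feng}. If $W_2^2(q_0,p)\le\eps\delta$ with $0<\delta\le1$, then
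\[
\sup_{t\ge0}W_2^2(q_t,p)\le\frac{C\eps d^2}{d+\log(1/\delta)}.
\]
\end{corollary}

\begin{remark}[Scope of the results]
Theorem~\ref{thm:main} describes the worst case over all pairs, and regular marginals can behave much better. We do not identify the analogue of the limit~\eqref{eq:line} for $d\ge2$. Corollary~\ref{cor:flow} allows atomic initial laws, and we do not claim that its rate is optimal.
\end{remark}

From now on we take $\eps=1$, drop it from the notation, and write $S=S(\mu,\nu)$ and $W=W_2(\mu,\nu)$.

\section{Finite supports and the Gibbs representation}

The following standard consequence of data processing (compare~\cite{en-stab}) lets us prove all upper bounds for finitely supported laws.

\begin{lemma}\label{lem:cont}
The function $\sqrt{2\OT}$ is $1$-Lipschitz for $W_2$ in each argument. Hence $S$ is jointly continuous on $\Pt$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ couple $\mu$ and $\nu$. Couple $X'\sim\mu'$ optimally with $X$, conditionally independently of $Y$ given $X$. Then $I(X';Y)\le I(X;Y)$ and $\norm{X'-Y}_{L^2}\le\norm{X-Y}_{L^2}+W_2(\mu,\mu')$. It follows that $\sqrt{2\OT(\mu',\nu)}\le\sqrt{2\OT(\mu,\nu)}+W_2(\mu,\mu')$.
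\end{proof}

Let $\mu,\nu$ be finitely supported, and let $k(x,y)=e^{-|x-y|^2/2}$. The symmetric Schr\"odinger potential $u_\mu$ defines a positive measure $\alpha=e^{u_\mu}\mu$ such that the optimal self-plan is $k\cdot(\alpha\otimes\alpha)$ and $\OT(\mu,\mu)=2\int u_\mu\,d\mu$; see~\cite{feydy}. Define $\beta=e^{u_\nu}\nu$ in the same way.

For $t>0$ and finitely supported signed measures, set
\begin{equation}\label{eq:forms}
\langle\sigma,\sigma'\rangle_{(t)}=\iint e^{-|x-y|^2/(2t)}\sigma(dx)\sigma'(dy),\qquad
\norm\sigma_{(t)}^2=\Bigl(\frac t{2\pi}\Bigr)^{d/2}\int e^{-t|\xi|^2/2}|\widehat\sigma(\xi)|^2d\xi .
\end{equation}
By Fourier inversion, $\norm\cdot_{(t)}$ is the norm of this inner product.

\begin{lemma}\label{lem:forms}
For every $F\ge0$ and $t>0$,
\[
\norm{F\alpha}_{(t)}^2\le\max\{1,t\}^{d/2}\int F^2d\mu .
\]
In particular, the optimal self-coupling $(X,X')$ satisfies $\E e^{|X-X'|^2/4}\le2^{d/2}$.
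\end{lemma}

\begin{proof}
For $t=1$ the left side is $\E F(X)F(X')\le\int F^2d\mu$. For $t<1$ the kernel is smaller. For $t>1$ we use, as in~\cite{feng}, that $t^{-d/2}\norm\sigma_{(t)}^2$ is nonincreasing by~\eqref{eq:forms}. The last claim is the case $F=1$, $t=2$.
\end{proof}

The next identity is the kernel lower bound of~\cite{feydy,sejourne} with its remainder retained; compare~\cite[Lemma~4.11]{lls}.

\begin{lemma}[Gibbs representation]\label{lem:gibbs}
Let $\pi$ be the optimal plan for $\OT(\mu,\nu)$. Put $Q=k\cdot(\alpha\otimes\beta)$ and $\ell(a)=a\log a-a+1$. Then
\[
S=\int\ell\Bigl(\frac{d\pi}{dQ}\Bigr)dQ+\frac12\norm{\alpha-\beta}_{(1)}^2 .
\]
\end{lemma}

\begin{proof}
We have $\int\log(d\pi/dQ)\,d\pi=\OT(\mu,\nu)-\int u_\mu\,d\mu-\int u_\nu\,d\nu=S$. Since $\norm\alpha_{(1)}=\norm\beta_{(1)}=1$, the mass of $Q$ is $\langle\alpha,\beta\rangle_{(1)}=1-\frac12\norm{\alpha-\beta}_{(1)}^2$.
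\end{proof}

\section{Additional auxiliary results}

\subsection{A midpoint potential and two entropy estimates}

One potential serves for both (a) and (b). Estimate~\eqref{eq:minty} below is the quadratic detachment of~\cite[Lemma~3.4]{ms}. The first part of~\eqref{eq:rio} is the inequality of~\cite{bb}, and we also need a gradient bound on the function that realizes it.

\begin{lemma}\label{lem:minty}
For finitely supported $\mu,\nu$, there is a function $\psi$ with $1$-Lipschitz gradient such that every coupling $(X,Y)$ satisfies
\begin{equation}\label{eq:minty}
\E\Bigl|\frac{X-Y}2-\nabla\psi\Bigl(\frac{X+Y}2\Bigr)\Bigr|^2\le\frac12\bigl(\E|X-Y|^2-W^2\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:rio}
\int\psi\,d(\mu-\nu)\ge\frac{W^2}4,\qquad \norm{\nabla\psi}_{L^2(\mu)}\le W,\qquad\norm{\nabla\psi}_{L^2(\nu)}\le W.
\end{equation}
\end{lemma}

\begin{proof}
By Kantorovich duality, there is a finite convex function $\Phi$ such that, under every coupling, the gap $E(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y$ has expectation equal to the right side of~\eqref{eq:minty}. The proximal map $T=(\mathrm{id}+\partial\Phi)^{-1}$ is a gradient, and $2T-\mathrm{id}$ is $1$-Lipschitz. We may therefore define $\psi$ by $\nabla\psi(m)=T(2m)-m$.

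Given $x,y$, put $m=(x+y)/2$, $x_0=T(2m)$ and $y_0=2m-x_0\in\partial\Phi(x_0)$. Then $x=x_0+z$ and $y=y_0-z$, where $z=(x-y)/2-\nabla\psi(m)$. The subgradient inequalities give
\[
E(x,y)\ge\Phi(x_0)+y_0\cdot z+\Phi^*(y_0)-x_0\cdot z-(x_0+z)\cdot(y_0-z)=|z|^2,
\]
which proves~\eqref{eq:minty}.

On the support of a $W_2$-optimal plan we thus have $\nabla\psi(m)=b:=(x-y)/2$. Hence $|\nabla\psi(x)|$ and $|\nabla\psi(y)|$ are at most $2|b|$, and
\[
\psi(x)-\psi(y)=\int_{-1}^1\nabla\psi(m+tb)\cdot b\,dt\ge\int_{-1}^1(1-|t|)|b|^2dt=|b|^2 .
\]
Integrating against that plan gives~\eqref{eq:rio}.
\end{proof}

We next recall the resampling construction of~\cite{feng}. Let $A$ be square-integrable in $\R^n$. Given $A+N$, draw $A'$ independently from the conditional law of $A$. Then $(A,A')$ is exchangeable, and
\begin{equation}\label{eq:resample}
\tfrac12\E|A-A'|^2=\E\bigl|A-\E[A\mid A+N]\bigr|^2\le n,\qquad I(A;A')\le J(A).
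\end{equation}

\begin{lemma}\label{lem:self}
If $X\sim\mu\in\Pt$, then $J(X)\le\OT(\mu,\mu)\le J(X)+d$.
\end{lemma}

\begin{proof}
The upper bound is~\eqref{eq:resample}. For any self-coupling $(X,X')$, the chain rule and~\eqref{eq:maxent} give
\[
J(X)\le I(X;X')+h(X+N\mid X')\le I(X;X')+\frac d2\log\Bigl(1+\frac{\E|X-X'|^2}d\Bigr).
\]
The last term is at most $\frac12\E|X-X'|^2$.
\end{proof}

The entropies in the next lemma can each be arbitrarily large. Their combination is controlled by the displacement alone.

\begin{lemma}\label{lem:entropy}
Let $(X,Y)$ couple two finitely supported laws, and write $\E|X-Y|^2=W^2+g$. Then
\[
\Delta:=2J(X,Y)-J(X)-J(Y)\le\frac d2\log\Bigl(1+\frac{W^2}d\Bigr)+g+2d .
\]
\end{lemma}

\begin{proof}
Put $\widetilde X=X+N$ and $\widetilde Y=Y+N'$. In the orthogonal coordinates $M=(\widetilde X+\widetilde Y)/\sqrt2$ and $D=(\widetilde X-\widetilde Y)/\sqrt2$,
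\[
\Delta=h(\widetilde X,\widetilde Y)-I(\widetilde X;\widetilde Y)=h(D\mid M)+h(M)-I(\widetilde X;\widetilde Y).
\]
The map $f(m)=\sqrt2\,\nabla\psi(m/\sqrt2)$ is $1$-Lipschitz, so~\eqref{eq:minty} gives $\norm{D-f(M)}_{L^2}\le\sqrt g+2\sqrt d$. With $\gamma=g/d$, we get $h(D\mid M)\le d\log(2+\sqrt\gamma)$.

To handle the other two terms, we observe $\widetilde X$ at the scale of the displacement. Let
\[
\tau=\frac1d\E|\widetilde X-\widetilde Y|^2=2+\frac{W^2}d+\gamma,\qquad B=\widetilde X+\sqrt\tau\,N''.
\]
Then $\E|M-\sqrt2B|^2=\frac52\tau d$ and $\E|B-\widetilde Y|^2=2\tau d$. Data processing and~\eqref{eq:maxent} give
\begin{align*}
h(M)&\le I(\widetilde X,\widetilde Y;B)+h(M\mid B)\le h(B)-\tfrac d2\log\tau+\tfrac d2\log(5\tau/2),\\
I(\widetilde X;\widetilde Y)&\ge I(B;\widetilde Y)\ge h(B)-\tfrac d2\log(2\tau).
\end{align*}
The term $h(B)$ cancels, leaving $h(M)-I(\widetilde X;\widetilde Y)\le\frac d2\log(5\tau)$. Since $\tau\le(1+W^2/d)(2+\gamma)$,
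\[
\frac\Delta d\le\frac12\log\Bigl(1+\frac{W^2}d\Bigr)+\frac12\log40+\frac\gamma4+\frac{\sqrt\gamma}2 .
\]
We conclude with $\frac12\sqrt\gamma\le\frac34\gamma+\frac1{12}$ and $\frac12\log40+\frac1{12}<2$.
\end{proof}

\subsection{Discrete Gaussians on two cosets of a lattice}

The dual of a lattice $\Gamma\subset\R^d$ is $\Gamma^*=\{\xi:\xi\cdot x\in\mathbb Z\text{ for all }x\in\Gamma\}$.

\begin{lemma}\label{lem:lattice}
Let $0<\rho<1$, and suppose that
\[
\vartheta:=\sum_{\xi\in\Gamma^*\setminus\{0\}}e^{-2\pi^2\rho|\xi|^2}\le\frac12 .
\]
For every $z\in\R^d$ there are $\mu,\nu\in\Pt$, supported on $\Gamma$ and $\Gamma+z$ respectively, with $S\le C_\rho d\,\vartheta$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and put $\tau=\rho/(1-\rho^2)$. Give $\mu$ and $\nu$ weights proportional to $\varphi_\tau$ on the two cosets. Define the symmetric function
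\[
q(x,y)=\frac{\varphi_\rho(y-\rho x)}{\varphi_\tau(y)}=e^{a(x)+a(y)}k(x,y),\qquad a(x)=\frac{1-\rho}2|x|^2-\frac d4\log(1-\rho^2).
\]
By Poisson summation, $\det(\Gamma)\sum_{y\in\Gamma}\varphi_t(y-m)\in[1-\vartheta,1+\vartheta]$ for all $t\ge\rho$ and $m\in\R^d$. With $\kappa=(1+\vartheta)/(1-\vartheta)\le3$, it follows that
\begin{equation}\label{eq:almost}
\int q(x,y)\,\mu(dy),\ \int q(x,y)\,\nu(dy)\in[\kappa^{-1},\kappa]\qquad\text{for all }x.
\end{equation}
Taking $t=2\tau$ shows that $e^{|x|^2/(4\tau)}$ has mean at most $2^{d/2}\kappa$ under either law. Both second moments are therefore at most $C_\rho d$, and so is $\iint|\log q|\,d\mu\,d\nu$.

For $\mu',\nu'\in\{\mu,\nu\}$, put
\[
K(\mu',\nu')=\OT(\mu',\nu')-\int a\,d\mu'-\int a\,d\nu'=\inf_f\iint f\log\frac fq\,d\mu'\,d\nu',
\]
where $f$ ranges over densities of couplings. Then $S=K(\mu,\nu)-\frac12K(\mu,\mu)-\frac12K(\nu,\nu)$. By Jensen's inequality and~\eqref{eq:almost}, $K(\mu,\mu)$ and $K(\nu,\nu)$ are at least $-\log\kappa\ge-4\vartheta$.

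For the cross term we round $q$ to a coupling, as in~\cite{awr}. Put $\delta=1-\kappa^{-1}\le2\vartheta$. The functions
\[
r_1(x)=1-\kappa^{-2}\int q(x,y)\,\nu(dy),\qquad r_2(y)=1-\kappa^{-2}\int q(x,y)\,\mu(dx)
\]
take values in $[\delta,3\delta]$, and $\int r_1\,d\mu=\int r_2\,d\nu$. Hence $R(x,y)=r_1(x)r_2(y)/\int r_1\,d\mu$ is at most $9\delta$, and $f=\kappa^{-2}q+R$ is the density of a coupling. The log-sum inequality gives
\[
f\log\frac fq\le R\log\frac R{(1-\kappa^{-2})q}\le9\delta\,(\log9+|\log q|).
\]
Thus $K(\mu,\nu)\le C_\rho d\,\vartheta$.
\end{proof}

\section{Main proof and lemmas}

\subsection{The additive bound}

\begin{proposition}\label{prop:additive}
For all $\mu,\nu\in\Pt$, we have $|2S-W^2|\le\frac d2\log(1+W^2/d)+4d$. Consequently,
\begin{equation}\label{eq:coarse}
W^2\le4S+8d .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cont} we may assume finite supports. First let $(X,Y)$ be optimal for $\OT(\mu,\nu)$, with $g$ and $\Delta$ as in Lemma~\ref{lem:entropy}. Adding noise decreases information, so $I(X;Y)\ge J(X)+J(Y)-J(X,Y)$. By Lemma~\ref{lem:self},
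\[
2S\ge W^2+g+2I(X;Y)-J(X)-J(Y)-2d\ge W^2+g-\Delta-2d .
\]
Lemma~\ref{lem:entropy} now gives the lower bound on $2S$.

Next let $(X,Y)$ be optimal for $W_2$, so that $g=0$. Resample the pair as in~\eqref{eq:resample} to obtain $(X',Y')$. Then $I(X;Y')\le J(X,Y)$, and exchangeability gives
\[
\E|X-Y'|^2=W^2+\E(X-X')\cdot(Y-Y')\le W^2+\tfrac12\E|(X,Y)-(X',Y')|^2\le W^2+2d .
\]
The coupling $(X,Y')$ and Lemma~\ref{lem:self} yield $2S\le W^2+2d+\Delta$, and Lemma~\ref{lem:entropy} gives the upper bound. Finally, \eqref{eq:coarse} follows from $\log(1+x)\le x$.
\end{proof}

\subsection{Low frequencies and the Wasserstein upper bound}

Lemma~\ref{lem:gibbs} controls $\alpha-\beta$ rather than $\mu-\nu$. The next proposition transfers this control to $\mu-\nu$, with constants that do not depend on the laws.

\begin{proposition}[Control of low frequencies]\label{prop:low}
For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $\mu,\nu$ be finitely supported, with $S\le s$ for some $s\in(0,1)$. Let $\phi$ be a real function with $\norm{D^2\phi}_{\mathrm{op}}\le1$ and spectrum in $B_\Omega$, where
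\[
\Omega^2=2(1-\eta)\log(1/s).
\]
Put $F=1+|\nabla\phi|$ and $G=\max\{\norm F_{L^2(\mu)},\norm F_{L^2(\nu)}\}$. Then
\[
\Bigl|\int\phi\,d(\mu-\nu)\Bigr|\le C_\eta^d\,G\,s^{c_\eta}.
\]
\end{proposition}

\begin{proof}
Let $\pi,Q$ be as in Lemma~\ref{lem:gibbs}, and write $r=|x-y|$. The quantity to be bounded equals $\int(\phi(x)-\phi(y))\,d\pi$.

\step{Step 1. Replace $\pi$ by $Q$.}
Cauchy--Schwarz for $\langle\cdot,\cdot\rangle_{(2)}$ and Lemma~\ref{lem:forms} give
\begin{equation}\label{eq:Qtails}
\int e^{r^2/4}dQ\le2^{d/2},\qquad\int F(x)F(y)e^{r^2/4}dQ\le2^{d/2}G^2 .
\end{equation}
Apply Young's inequality $(a-1)b\le\ell(a)+e^b-1-b$ with $a=d\pi/dQ$ and $b=\operatorname{sign}(a-1)\sqrt s\,r^2/4$. The power series shows that $e^b-1-b\le se^{r^2/4}$. By Lemma~\ref{lem:gibbs} and~\eqref{eq:Qtails},
\[
\int r^2\,d|\pi-Q|\le8\cdot2^{d/2}\sqrt s .
\]
Since $F\ge1$ is $1$-Lipschitz, $F(x)\le(1+r)F(y)\le2e^{r^2/4}F(y)$. Thus~\eqref{eq:Qtails} also gives $\int F(x)^2d(\pi+Q)\le C^dG^2$. Using $|\phi(x)-\phi(y)|\le F(x)r+r^2$ and Cauchy--Schwarz, we obtain
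\begin{equation}\label{eq:step1}
\Bigl|\int(\phi(x)-\phi(y))\,d(\pi-Q)\Bigr|\le C^dG\,s^{1/4}.
\end{equation}

\step{Step 2. Use antisymmetry.}
Define
\[
H(y)=\int(\phi(x)-\phi(y))\,k(x,y)\,\alpha(dx),\qquad\sigma=\beta-\alpha .
\]
The integrand is antisymmetric in $x$ and $y$, so $\int H\,d\alpha=0$. Therefore
\begin{equation}\label{eq:step2}
\int(\phi(x)-\phi(y))\,dQ=\int H\,d\beta=\int H\,d\sigma .
\end{equation}

\step{Step 3. Bound the Fourier transform of $H$.}
The function $H$ is entire. Let $z=u+iv$ and $\zeta=z-x$, with $x$ real. On $\R^d$ we have $|\zeta^{\top}D^2\phi\,\zeta|\le2|\zeta|^2$. By~\eqref{eq:bernstein}, this quantity is at most $2|\zeta|^2e^{\Omega|v|}$ on the segment from $x$ to $z$. Taylor's formula gives
\[
|\phi(z)-\phi(x)|\le F(x)(|\zeta|+|\zeta|^2)e^{\Omega|v|}\le CF(x)\,e^{\Omega|v|+(|u-x|^2+|v|^2)/4}.
\]
The analytic extension of the kernel has modulus $e^{(|v|^2-|u-x|^2)/2}$. Hence
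\[
|H(u+iv)|\le Ce^{\Omega|v|+|v|^2}\int F(x)e^{-|u-x|^2/4}\alpha(dx).
\]
The squared $L^2(du)$ norm of the last integral is $(2\pi)^{d/2}\norm{F\alpha}_{(4)}^2\le C^dG^2$, by Lemma~\ref{lem:forms}. The Gaussian decay in $u$ permits a contour shift, so $u\mapsto H(u+iv)$ has Fourier transform $e^{-\xi\cdot v}\widehat H(\xi)$. By Plancherel's theorem,
\[
\int|\widehat H(\xi)|^2e^{-2\xi\cdot v}d\xi\le C^dG^2e^{2\Omega|v|+2|v|^2}\qquad(v\in\R^d).
\]
Set $t=\eta/4$ and average over $v=\frac12\sqrt t\,N$. We have $\E e^{-2\xi\cdot v}=e^{t|\xi|^2/2}$ and
\[
2\Omega|v|+2|v|^2\le\frac{t\Omega^2}{2(1-2t)}+\frac{1-t}2|N|^2,\qquad\E e^{(1-t)|N|^2/2}=t^{-d/2}.
\]
Substituting the value of $\Omega$ gives
\begin{equation}\label{eq:step3}
\int|\widehat H|^2e^{t|\xi|^2/2}d\xi\le C_\eta^dG^2\,s^{-t(1-4t)/(1-2t)}.
\end{equation}

\step{Step 4. Interpolate and conclude.}
Lemma~\ref{lem:gibbs} gives $\norm\sigma_{(1)}^2\le2s$, and Lemma~\ref{lem:forms} gives $\norm\sigma_{(t^2)}\le2$. Since $t=\lambda+(1-\lambda)t^2$ for $\lambda=t/(1+t)$, H\"older's inequality in~\eqref{eq:forms} yields
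\[
\int|\widehat\sigma|^2e^{-t|\xi|^2/2}d\xi\le C_\eta^d\,s^{t/(1+t)}.
\]
By Parseval's identity, Cauchy--Schwarz and~\eqref{eq:step3}, we get $|\int H\,d\sigma|^2\le C_\eta^dG^2s^{\omega}$, where
\[
\omega=\frac t{1+t}-\frac{t(1-4t)}{1-2t}=\frac{t^2(1+4t)}{(1+t)(1-2t)}>0 .
\]
Together with~\eqref{eq:step1} and~\eqref{eq:step2}, this proves the proposition.
\end{proof}

\begin{proposition}\label{prop:inverse}
The upper bound in~\eqref{eq:inverse} holds, and $\limsup_{s\to0}\mathsf W_1(s)\log(1/s)\le\pi^2/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cont}, a pair with $S\le s$ is a limit of finitely supported pairs with $S\le2s$. Doubling $s$ affects neither claim, so it suffices to treat finitely supported pairs with $S\le s$. Put $L=\log_+(1/s)$, and let $\psi$ be given by Lemma~\ref{lem:minty}.

Let $Z_1,\dots,Z_d$ be independent with density proportional to $(\sin(x/4)/x)^4$. This law is centered, has finite variance, and has characteristic function supported in $[-1,1]$. For $\Omega>0$, put
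\[
Z=\frac{\sqrt d}\Omega(Z_1,\dots,Z_d),\qquad\psi_\Omega(x)=\E\psi(x+Z).
\]
The density of $Z$ has spectrum in $B_\Omega$. So does its convolution with the bounded Laplacian of $\psi$, and hence so does $\psi_\Omega$. Since $\nabla\psi$ is $1$-Lipschitz,
\begin{equation}\label{eq:jackson}
\norm{D^2\psi_\Omega}_{\mathrm{op}}\le1,\qquad\norm{\nabla\psi_\Omega-\nabla\psi}_\infty\le\frac{Cd}\Omega,\qquad\norm{\psi_\Omega-\psi}_\infty\le\frac{Cd^2}{\Omega^2}.
\end{equation}

Let $C_0\ge1$ be a large universal constant. If $L\le C_0d$, the first claim follows from~\eqref{eq:coarse}. Otherwise $s<1$ and $W^2\le12d$. Apply Proposition~\ref{prop:low} with $\eta=\frac12$, $\Omega^2=L$ and $\phi=\psi_\Omega$. By~\eqref{eq:rio} and~\eqref{eq:jackson}, we have $G\le C\sqrt d$ and
\[
\frac{W^2}4\le2\norm{\psi-\psi_\Omega}_\infty+\int\psi_\Omega\,d(\mu-\nu)\le\frac{Cd^2}L+C^de^{-cL}.
\]
For $C_0$ large, the last term is at most $e^{-cL/2}\le C/L$. This proves the first claim.

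Now let $d=1$. Fix $\eta\in(0,1)$, put $\Omega^2=2(1-\eta)L$, and take $s$ so small that $\Omega\ge1$. Modify $\psi$ outside an interval containing both supports so that it has compact support and $\psi'$ stays $1$-Lipschitz. Then extend it with period $2\pi n/\Omega$, for a large integer $n$. This preserves~\eqref{eq:rio}.

The Favard--Akhiezer--Krein theorem~\cite[Chapter~7]{dl} states that a $2\pi$-periodic function with $1$-Lipschitz derivative lies within uniform distance $\pi^2/(8n^2)$ of a trigonometric polynomial of degree less than $n$. After rescaling, it gives a real $\phi$ with spectrum in $[-\Omega,\Omega]$ and
\[
\norm{\psi-\phi}_\infty\le\frac{\pi^2}{8\Omega^2}.
\]
By~\eqref{eq:jackson}, $\norm{\phi-\psi_\Omega}_\infty\le C/\Omega^2$. Hence~\eqref{eq:bernstein} gives $\norm{\phi'-\psi'}_\infty\le C/\Omega$ and $\norm{\phi''}_\infty\le C$. Applying Proposition~\ref{prop:low} to $\phi/C$, we obtain
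\[
W^2\le\frac{\pi^2}{\Omega^2}+C_\eta s^{c_\eta}=\frac{\pi^2}{2(1-\eta)L}+C_\eta s^{c_\eta}.
\]
Multiply by $L$, let $s\to0$, and then let $\eta\to0$.
\end{proof}

\subsection{The Sinkhorn upper bound}

\begin{proposition}\label{prop:direct}
The upper bound in~\eqref{eq:direct} holds.
\end{proposition}

\begin{proof}
As before, it suffices to treat finitely supported pairs with $W^2\le w$. Write a $W_2$-optimal plan as $\sum_im_i\delta_{(x_i,y_i)}$ with $m_i>0$, and put $v_i=y_i-x_i$. Lift the two self-plans to the index set:
\[
P_{ij}=m_im_je^{u_\mu(x_i)+u_\mu(x_j)}k(x_i,x_j),\qquad
P'_{ij}=m_im_je^{u_\nu(y_i)+u_\nu(y_j)}k(y_i,y_j).
\]
Both are symmetric with marginals $(m_i)$.

\step{Step 1. Compare the two self-plans.}
Couple $x_i$ with $y_j$ using $P$. By data processing, the mutual information of this coupling is at most $\sum P_{ij}\log(P_{ij}/m_im_j)$. By symmetry,
\[
\sum P_{ij}|x_i-y_j|^2=\sum P_{ij}\bigl(\tfrac12|x_i-x_j|^2+\tfrac12|y_i-y_j|^2+v_i\cdot v_j\bigr).
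\]
Inserting the formulas for $P$ and $P'$ gives
\[
2\OT(\mu,\nu)\le\OT(\mu,\mu)+\OT(\nu,\nu)+\KL(P\Vert P')+\sum P_{ij}\,v_i\cdot v_j .
\]
The last sum is at most $w$. Therefore $2S\le w+\mathcal J$, where
\[
\mathcal J:=\sum(P_{ij}-P'_{ij})\log\frac{P_{ij}}{P'_{ij}}=\sum(P_{ij}-P'_{ij})D_{ij},\qquad D_{ij}=\tfrac12|y_i-y_j|^2-\tfrac12|x_i-x_j|^2 .
\]
The potentials cancel here because the marginals agree.

Let $\chi(a)=\min\{a^2,|a|\}$. For $p,p'>0$ we have $(p-p')\log(p/p')\ge2(p-p')^2/(p+p')$, which implies
\[
(p-p')a\le\tfrac12(p-p')\log(p/p')+(p+p')\chi(a).
\]
Summing and absorbing the first term gives $\mathcal J\le2\E_P\chi(D)+2\E_{P'}\chi(D)$. The two terms are estimated in the same way, and we treat the first.

\step{Step 2. Use the tail of the self-plan.}
Put $r=|x_i-x_j|$ and $b=|v_i-v_j|$. Then $\E_Pb^2\le4w$ and $|D|\le rb+b^2/2$, so $\chi(D)\le4\chi(rb)+2b^2$. Lemma~\ref{lem:forms} gives $\E_Pe^{r^2/4}\le2^{d/2}$, and hence $\E_Pr^2\le2d$. Thus
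\[
\E_P\chi(rb)\le\E_P\,rb\le C\sqrt{dw}.
\]
For a second bound, take $R^2=4d+8\log_+(1/w)$. Then $\E_P[r^2\mathbf 1_{r>R}]\le8e^{-R^2/8}2^{d/2}\le8w$, so
\[
\E_P\chi(rb)\le R^2\,\E_Pb^2+\E_P[rb\,\mathbf 1_{r>R}]\le Cw\bigl(d+\log_+(1/w)\bigr).
\]
The smaller of these two bounds gives the claim.
\end{proof}

\subsection{Extremal pairs and proof of the main theorem}

\begin{lemma}[Lattices]\label{lem:lower-inverse}
We have $\mathsf W_d(s)\ge cd^2/(d+\log_+(1/s))$ and $\liminf_{s\to0}\mathsf W_1(s)\log(1/s)\ge\pi^2/2$.
\end{lemma}

\begin{proof}
By the Minkowski--Hlawka theorem~\cite{cs}, some lattice in $\R^d$ has packing density at least $2^{-d}$. After scaling, for every $\lambda>0$ there is a lattice $\Gamma^*$ with shortest nonzero vector of length $\lambda$ and $\det\Gamma^*\le\operatorname{vol}(B_\lambda)$. The covering radius $\varrho$ of its dual $\Gamma$ satisfies $\operatorname{vol}(B_\varrho)\ge\det\Gamma=1/\det\Gamma^*$. Since $\operatorname{vol}(B_1)\le(2\pi e/d)^{d/2}$, we obtain $\varrho\lambda\ge d/(2\pi e)$.

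Apply Lemma~\ref{lem:lattice} with $\rho=\frac12$, $\lambda^2\ge d$, and a point $z$ at distance $\varrho$ from $\Gamma$. By a volume count, $B_{(n+1)\lambda}$ contains at most $(2n+3)^d\le e^{2n^2\lambda^2}$ points of $\Gamma^*$, for $n\ge1$. Hence
\[
\vartheta\le\sum_{n\ge1}e^{(2-\pi^2)n^2\lambda^2}\le2e^{-7\lambda^2}.
\]
The resulting pair has $S\le Cde^{-7\lambda^2}$ and $W\ge\varrho\ge cd/\lambda$. Taking $\lambda^2=C(d+\log_+(1/s))$ with $C$ large proves the first claim.

For $d=1$, fix $\rho<1$ and take $\Gamma=a\mathbb Z$, $z=a/2$. For small $a$, Lemma~\ref{lem:lattice} gives $S\le C_\rho e^{-2\pi^2\rho/a^2}$, while $W^2\ge a^2/4$. Choose $a$ so that the bound on $S$ equals $s$. The limit inferior is then at least $\pi^2\rho/2$, and we let $\rho\to1$.
\end{proof}

The next pair consists of two dilations of a code. They lie on either side of the scale at which the self-plan moves off the diagonal.

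\begin{lemma}[Codes]\label{lem:codes}
There is a universal $d_0$ such that $\mathsf S_d(w)\ge c\min\{dw,\sqrt{dw}\}$ for all $d\ge d_0$ and $w>0$.
\end{lemma}

\begin{proof}
Let $n(x)$ be the number of minus signs in $x\in\{\pm1\}^d$. For large $d$, the Gilbert--Varshamov bound for linear codes~\cite{mws} gives a subgroup $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\ge1+e^{cd}$ and $n(x)\ge d/4$ for every non-identity $x\in\mathcal C$. Let $\mu_a$ be uniform on $a\mathcal C$. The kernel $k$ has constant row and column sums on $a\mathcal C\times b\mathcal C$, so its normalization is the optimal entropic plan. This gives
\[
\OT(\mu_a,\mu_b)=\tfrac12(a-b)^2d+\log|\mathcal C|-\log(1+U(ab)),\qquad U(t)=\sum_{x\in\mathcal C,\ n(x)>0}e^{-2tn(x)}.
\]
Choose $t_0$ with $U(t_0)=1$. Since $U(t)\ge e^{cd-2td}$, we have $t_0\ge c/2$. Put $\kappa=t_0\sum_{x\in\mathcal C} n(x)e^{-2t_0n(x)}$, which lies in $[t_0d/4,t_0d]$. Jensen's inequality gives $U(t_0(1+z))\ge e^{-2\kappa z}$ for all real $z$.

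For $z>0$, take $a^2=t_0(1+z)$ and $b^2=t_0(1-z')$, where $z'=z/(1+z)$. Then $ab=t_0$. Choose $z$ so that
\[
w=(a-b)^2d=t_0d\,(z-z')=\frac{t_0d\,z^2}{1+z}.
\]
Then $W_2^2(\mu_a,\mu_b)\le w$, and
\begin{align*}
2S(\mu_a,\mu_b)&=w+\log\frac{1+U(a^2)}2+\log\frac{1+U(b^2)}2\\
&\ge w-\kappa(z-z')+\log\cosh(\kappa z)+\log\cosh(\kappa z')\ge\log\cosh(\kappa z).
\end{align*}
Finally, $\kappa z\ge\frac14\sqrt{t_0dw}$, and $\log\cosh x\ge c\min\{x^2,x\}$ for $x\ge0$.
\end{proof}

The last pair moves a light atom that carries most of the entropic exchange between two distant heavy atoms.

\begin{lemma}[Three atoms]\label{lem:three}
There is a universal $w_0>0$ such that $\mathsf S_d(w)\ge cw\log(1/w)$ for all $d\ge1$ and $0<w\le w_0$.
\end{lemma}

\begin{proof}
We work on a line in $\R^d$. Let $r\to\infty$ and $m=e^{-3r^2/2}$. Put
\[
\mu=\tfrac{1-m}2(\delta_{-r}+\delta_r)+m\,\delta_{-1/r},
\]
and let $\nu$ be its reflection. Then $W^2\le w:=4m/r^2$ and $m\asymp w\log(1/w)$. All small values of $w$ occur, so it suffices to prove $S\ge cm$.

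Let $\alpha_-,\alpha_0,\alpha_+$ be the weights of $\alpha$ from left to right. The measure $\beta$ is the reflection of $\alpha$. The marginal equations of the self-plan give $\alpha_\pm\le1$ and $\alpha_0\le\sqrt m=o(e^{-r^2/2})$. They also give $\alpha_\pm\to2^{-1/2}$, because the off-diagonal kernel entries tend to zero. The equation at the middle atom then reads
\[
m=(1+o(1))\,\alpha_0\,2^{-1/2}e^{-r^2/2}(e+e^{-1}).
\]
Let $E_1=\{x=r,\ y\ne r\}$ and $E_2=\{x\ne r,\ y=r\}$. Since $k(-r,r)=e^{-2r^2}=o(m)$,
\[
Q(E_1)=\frac{e+o(1)}{e+e^{-1}}\,m,\qquad Q(E_2)=\frac{e^{-1}+o(1)}{e+e^{-1}}\,m .
\]
On the other hand, $\pi(E_1)=\pi(E_2)$ because $\mu(\{r\})=\nu(\{r\})$. Lemma~\ref{lem:gibbs}, the bound $\ell(a)\ge(\sqrt a-1)^2$ and Cauchy--Schwarz give
\[
S\ge\sum_{j=1}^2\Bigl(\sqrt{\pi(E_j)}-\sqrt{Q(E_j)}\Bigr)^2\ge\frac12\Bigl(\sqrt{Q(E_1)}-\sqrt{Q(E_2)}\Bigr)^2\ge cm .\qedhere
\]
\end{proof}

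\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Inequality~\eqref{eq:additive} is Proposition~\ref{prop:additive}. For its sharpness, take $X\sim\mu=\mathcal N(0,(W^2/d)I_d)$ and $\nu=\delta_0$. By Lemma~\ref{lem:self},
\[
W^2-2S=\OT(\mu,\mu)\ge J(X)=\frac d2\log\Bigl(1+\frac{W^2}d\Bigr).
\]

Two Dirac masses satisfy $2S=W^2$, so $\mathsf W_d(s)\ge2s$ and $\mathsf S_d(w)\ge w/2$. Part (b) now follows from Proposition~\ref{prop:inverse} and Lemma~\ref{lem:lower-inverse}. Part (c) follows from Proposition~\ref{prop:direct} and Lemmas~\ref{lem:codes} and~\ref{lem:three}. In the ranges $d<d_0$ and $w>w_0$ that those lemmas omit, the corresponding term of~\eqref{eq:direct} is at most $Cw$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:flow}}]
By~\eqref{eq:direct}, $S(q_0,p)\le s:=C\sqrt{d\delta}$. The divergence is nonincreasing along the flow~\cite[Lemma~4.3]{feng}, so $W_2^2(q_t,p)\le\mathsf W_d(s)$ for all $t$. We have
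\[
d+\log(1/\delta)\le C\bigl(d+\log_+(1/s)\bigr),\qquad s\bigl(d+\log(1/\delta)\bigr)\le Cd^2,
\]
and the claim follows from~\eqref{eq:inverse}.
\end{proof}

\section{Conclusion}

At fixed regularization, the Sinkhorn divergence and the Wasserstein distance control each other uniformly on $\Pt$, and Theorem~\ref{thm:main} gives both moduli up to universal constants. In the worst case, certifying $W_2^2\le\delta\eps d$ for small $\delta$ requires a divergence of size $\eps e^{-\Theta(d/\delta)}$.

The exact asymptotic constant in dimension $d\ge2$ remains open. Proposition~\ref{prop:low} suggests that $\mathsf W_d(s)\log(1/s)$ tends to half the supremum of $W_2^2$ over pairs of laws whose characteristic functions agree on the unit ball. We also do not know the best coefficient of the logarithm in~\eqref{eq:additive} for the excess $2S_\eps-W_2^2$ alone.

\end{document}
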